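# A sharp bound for the cyclic shrinking projection method with deletion of the oldest cuts in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection method for finitely many nonexpansive mappings used in cyclic order, when the oldest half-spaces (cuts) are deleted at times fixed in advance. Let $h$ be the longest gap between deletions that occurs infinitely often, and let $d$ be the initial distance to the common fixed point set. For two mappings on $\ell_2$, and every rule that keeps each cut for at least 17 steps, the worst-case lower limit of the residual has exact order $d/\sqrt h$. The number of stored cuts does not enter this bound. In particular, a sliding window of any length $m\ge17$ can leave a residual of at least $cd$, with $c>0$ absolute, and the method can fail even when it always keeps 99% of its cuts. The mappings in these examples depend on the rule. They are resolvents of monotone bifunctions, so the lower bound applies to the shrinking Cesàro means method of Harisa et al. for split equilibrium problems.

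**MSC:** 47H05; 47H09; 47J25; 90C25

**Keywords:** Shrinking projection method; Constraint dropping; Cyclic control; Split equilibrium problem; Lower bound

## 1 Introduction

Let $H$ be a real Hilbert space, and let $P_C$ denote the metric projection onto a nonempty closed convex set $C\subset H$. We consider nonexpansive mappings $T_1,\dots,T_N:H\to H$ whose set $F$ of common fixed points is nonempty. Given $x_1\in H$, put
$$d=\|x_1-P_Fx_1\|,\qquad r(x)=\max_{1\le i\le N}\|x-T_ix\|.$$
We write $[n]$ for the element of $\{1,\dots,N\}$ congruent to $n$ modulo $N$.

In 1968, Haugazeau [9] obtained strong convergence by projecting the starting point onto outer approximations of the solution set. In 2008, Takahashi, Takeuchi and Kubota [12] introduced the shrinking projection method, which adds one half-space at each step and keeps all of them. In 2020, Harisa et al. [8] applied this method to finite families of split equilibrium problems, visited cyclically, together with a mean of total asymptotically nonexpansive mappings.

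As printed, scheme (7) of [8] keeps only the newest half-space. This is evidently a misprint, since the proof there uses nested sets, and the printed scheme can fail (Example 3.2). It does raise the question of how many half-spaces a cyclic method has to keep. The question matters because the projection subproblems otherwise grow without bound.

Some ways of discarding constraints are known to be safe. Topkis [13] and Eaves and Zangwill [6] gave conditions for dropping constraints in cutting-plane methods. The hybrid methods in [1, 5, 10] summarize the past by a surrogate half-space. Pang [11, Remark 3.4] suggests keeping the active half-spaces or aggregating them. These devices keep the optimal value of the subproblem nondecreasing, which deletion by age does not. A window of recent half-spaces appears in [11, Algorithm 5.1], but that algorithm projects the current iterate rather than the starting point.

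A *deletion rule* is a nondecreasing map $\sigma:\mathbb N\to\mathbb N$ with $\sigma(n)\le\max\{1,n-1\}$. It defines the method
$$
\begin{aligned}
K_n&=\{z\in H:\|T_{[n]}x_n-z\|\le\|x_n-z\|\},\\
C_{n+1}&=\bigcap_{\sigma(n+1)\le k\le n}K_k,\qquad x_{n+1}=P_{C_{n+1}}x_1,
\end{aligned}\tag{1}
$$
with $C_1=H$. We call $K_k$ a *cut*, and say that it is *stored at time $n$* if $\sigma(n)\le k<n$. The *pause length* of the rule is
$$h=\limsup_{j\to\infty}\#\{n:\sigma(n)=j\},$$
with $h=\infty$ when $\sigma$ is bounded. For instance, the sliding window $\sigma(n)=\max\{1,n-m\}$ has $h=1$ for every $m$.

Between two deletions the sets $C_n$ are nested. The usual telescoping argument (see [1, 4]) therefore gives $\liminf r(x_n)\le3Nd/\sqrt h$. This argument makes no use of the cuts inherited from earlier pauses, and one would expect a large stock of them to help.

Our main result is that in the worst case they do not help. For two mappings on $\ell_2$, the bound is attained up to an absolute constant by every rule that keeps each cut for at least 17 steps. We know of no earlier lower bound of this kind. We do not treat rules that depend on the iterates, or spaces of fixed finite dimension.

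The proof prescribes an orbit and then extends the mappings to the whole space, as in the counterexamples of Genel and Lindenstrauss [7] and Bauschke and Tung [3]. The new ingredient is a family of long-lived cuts whose main effect on the iterates comes from short-lived implied inequalities.

Section 2 collects the tools. Section 3 proves the main theorem. Section 4 derives a convergence criterion and the consequences for the method of [8].

## 2 Preliminaries

For $z\in C$, the metric projection satisfies
$$\|z-P_Cx\|^2\le\|z-x\|^2-\|P_Cx-x\|^2.\tag{2}$$
A mapping $G$ is *$\kappa$-inverse strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\kappa\|Gx-Gy\|^2$ for all $x,y$. Such a mapping is $1/\kappa$-Lipschitz, and $I-G$ is firmly nonexpansive when $\kappa\ge1$. For these facts and the demiclosedness principle, see [2].

**Lemma 2.1.** *The sequence (1) is well defined, and*
$$\|x_n-x_1\|^2\le d^2-\|x_n-P_Fx_1\|^2\le d^2-\tfrac14r(x_n)^2.\tag{3}$$
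*Every subsequence along which $r(x_n)\to0$ converges strongly to $P_Fx_1$.*

*Proof.* Every cut contains $F$. Hence (3) follows from (2) and $r(x)\le2\|x-P_Fx_1\|$. By demiclosedness, a weak cluster point of the given subsequence lies in $F$. It is within distance $d$ of $x_1$, so it equals $P_Fx_1$. Weak lower semicontinuity of the norm gives $\|x_n-x_1\|\to d$ along the subsequence, and (3) gives strong convergence. □

For fixed $\kappa>0$, call $(x,w)$ and $(x',w')$ *compatible* if
$$\langle w-w',x-x'\rangle\ge\kappa\|w-w'\|^2.$$

**Lemma 2.2.** *If any two elements of $\Gamma\subset H\times H$ are compatible, then $\Gamma$ lies in the graph of a $\kappa$-inverse strongly monotone mapping $G:H\to H$.*

*Proof.* Compatibility says that $x\mapsto x-2\kappa w$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [14], a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension $S:H\to H$. Take $G=(I-S)/(2\kappa)$. □

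**Lemma 2.3.**

(i) *If $q=\sum_{i=1}^m\mu_iv_i$ with all $\mu_i\ge0$, then $q$ is the point of least norm in $\{x:\langle v_i,x-q\rangle\ge0\text{ for all }i\}$.*

(ii) *Let $\phi$ be a nonconstant continuous affine function with $\phi(x)>0$, and let $w=2\phi(x)\nabla\phi/\|\nabla\phi\|^2$. Then*
$$\{z:\|x-w-z\|\le\|x-z\|\}=\{z:\phi(z)\le0\}.$$

*Proof.* In (i), every point $x$ of the set satisfies $\langle q,x-q\rangle\ge0$. In (ii), the norm inequality is equivalent to $\|w\|^2\le2\langle w,x-z\rangle$, that is, to $\phi(x)\le\phi(x)-\phi(z)$. □

## 3 Main results

**Theorem 3.1.** *Let $\sigma$ be a deletion rule with pause length $h$.*

(i) *For all nonexpansive $T_1,\dots,T_N$ with $F\ne\emptyset$, the sequence (1) satisfies*
$$\liminf_{n\to\infty}r(x_n)\le\frac{3Nd}{\sqrt h},$$
*where the right-hand side is $0$ if $h=\infty$.*

(ii) *Suppose that $h<\infty$ and*
$$\sigma(n)\le\max\{1,n-17\}\quad\text{for all }n.\tag{4}$$
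*For every $\kappa\ge2$ there are $T_1,T_2:\ell_2\to\ell_2$ with a common fixed point, and with $I-T_1$ and $I-T_2$ both $\kappa$-inverse strongly monotone, such that the sequence (1) started at $x_1=0$ satisfies*
$$\liminf_{n\to\infty}r(x_n)\ge\frac{d}{24000\,\kappa^2\sqrt h}>0.$$

*Proof of (i).* Suppose that $\sigma$ is constant on $\{a,\dots,a+m-1\}$, where $m\ge N$. Put $z_n=x_n$ for these $n$, and $z_{a+m}=P_Fx_1$. Then $z_{n+1}\in C_n\cap K_n$ for $a\le n<a+m$. The definition of $K_n$ and (2) give
$$\|x_n-T_{[n]}x_n\|\le2\|z_{n+1}-z_n\|,\qquad\sum_{n=a}^{a+m-1}\|z_{n+1}-z_n\|^2\le d^2.$$
Some $N$ consecutive terms of this sum, starting at an index $b$, add up to at most $d^2/\lfloor m/N\rfloor\le2Nd^2/m$. Since $\|x_b-T_{[n]}x_b\|\le2\|x_b-x_n\|+\|x_n-T_{[n]}x_n\|$, we get
$$r(x_b)\le2\sum_{n=b}^{b+N-1}\|z_{n+1}-z_n\|\le\frac{3Nd}{\sqrt m}.$$
Such intervals occur arbitrarily late with $m=h$ if $N\le h<\infty$, and with every $m$ if $h=\infty$. If $h<N$, the bound follows from $r(x_n)\le2d$. □

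We outline the construction for (ii) before giving the details. There are three kinds of steps.

- A *seed* creates a cut that barely moves the iterate and is kept for later use.
- A *trigger* creates a cut which, combined with two seeds close to deletion, implies an inequality that moves the iterate substantially. This inequality is lost when the older seed is deleted, however long the trigger itself is stored.
- A *deep* step follows each seed. The iterate has hardly moved, so the other mapping must have a large displacement there if the residual is to stay large.

*Proof of (ii).* Put $\lambda=1/(50\kappa)\le1/100$. Intervals of indices consist of integers, and $i\equiv j$ means that $i$ and $j$ have the same parity. The proof has six steps.

**Step 1. Assignment of roles to the steps.**

Let $E(k)=\min\{n:\sigma(n)>k\}$, so that cut $k$ is stored exactly at the times $k<n<E(k)$. The function $E$ is nondecreasing. Since $\sigma(n+h)>\sigma(n)$ for all large $n$, there is $M\ge1$ such that
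$$k+18\le E(k)\le Mk\quad\text{for all }k.$$

We construct *blocks* $I_b=[s_b,s_{b+1})$ and *pairs* of indices by induction. Each block is *owned* by one pair. The first pair is $(1,2)$, and it owns $I_0=[4,E(1))$. Once $I_b$ is known, we create in it the pairs
$$(k,k+3),\qquad k=s_b+1,\ s_b+7,\ s_b+13,\dots,\qquad k+6\le s_{b+1}.$$
For $b\ge1$, the owner of $I_b$ is the earliest pair $(k,k')$ with $k\ge\sigma(s_b+6)$, and we set $s_{b+1}=E(k)$.

This is well defined. If $I_{b-1}$ has length at least 7, then its last pair starts at an index at least $s_b-11$, and $s_b-11\ge\sigma(s_b+6)$ by (4). So the owner has already been created, and $k'\le s_b-3$. Also $E(k)>s_b+6$, so $I_b$ again has length at least 7.

Consecutive pairs start at most 12 apart, so $k\le\sigma(s_b+6)+11$. For large $b$ it follows that $\sigma(s_b+6+12h)>k$. Thus all blocks from some point on have length at most $18h$. We call these blocks *late* and the finitely many others *early*. Let $L$ be the greatest length of any block.

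The owner of $I_{b+1}$ starts at an index at least $\sigma(s_{b+1})>k$, so it is a later pair than the owner $(k,k')$ of $I_b$. Hence
$$E(k)=s_{b+1},\qquad E(k')\le s_{b+2}.\tag{5}$$

The members of all pairs are the *seeds*. A step following a seed other than 1 or 2 is *deep*. All remaining steps are *triggers*. Seeds and triggers together are called *shallow*.

A trigger $n$ *serves* the block containing $n+1$, and *belongs* to the owner of that block. A seed belongs to its own pair. Consecutive triggers differ by 1 or 3. Both $s_b-1$ and $s_b$ are triggers serving $I_b$, and we call $s_b-1$ its *first trigger*.

If a shallow step $i$ belongs to the pair $(k,k')$, put
$$D_i=E(k),\qquad J_i=[k,E(k')).$$
Then $k\le i<D_i$. If a shallow step $j$ lies in $J_i$, then
$$D_j\le Mj\le ME(k')\le M^2k'\le M^2D_i.\tag{6}$$

**Step 2. The prescribed points.**

Put $\rho_n=1$ for triggers serving late blocks. For triggers serving early blocks put $\rho_n=\rho$, where $\rho\in(0,1]$ is so small that $\rho^2$ times their number is at most 1.

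Choose an orthonormal system in $\ell_2$ consisting of $\zeta,\omega,e_1,e_2,\dots$ and finitely many further vectors called *labels*. Each trigger $n$ receives a label $\chi_n$:

- A trigger serving an early block has a label of its own.
- Two triggers serving late blocks share a label exactly when they are congruent modulo $36h$ and either both or neither are first triggers.

There are at most $72h$ late labels. Triggers serving the same block or consecutive blocks have distinct labels. Write $\rho_\chi=\rho_n$ when $\chi=\chi_n$, and define
$$v_n=\rho_n(\chi_n+e_n),\qquad V_n(x)=1-\frac{\langle v_n,x\rangle}{\|v_n\|^2},\qquad p=\omega+18\kappa\sum_\chi\rho_\chi\chi.$$
Then
$$V_n(p)=1-9\kappa,\qquad\|p\|^2\le1+324\kappa^2(72h+1)\le(160\kappa)^2h.\tag{7}$$

For a trigger $n$, define the *regular point*
$$q_{n+1}=\sum\{v_j:\ j\le n\text{ is a trigger serving the same block as }n\}.$$
Let $n^+$ be the next trigger after $n$, and put
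$$a_n=e_n-e_{n^+}+e_{n+2}.$$
Here the second term is included only if $n^+$ serves the same block as $n$, and the third only if $n+1$ is a seed. When $n+1$ is a seed, define also the *shifted point*
$$q_{n+3}=q_{n+1}-\lambda\rho_na_n',\qquad a_n'=a_n-\tfrac12(\chi_n+e_n).$$
Note that $a_n'\perp v_n$ and $\langle a_n,a_n'\rangle=\|a_n'\|^2=\|a_n\|^2-\frac12$.

We have now defined $q_j$ for every shallow $j\ge4$. The set $Q$ consisting of these points, $0$ and $p$ is bounded. We record four properties of it.

**(Q1)** Let $n$ be a trigger. Then $V_n(q_j)\le1$ for all $j$, and $V_n(q_j)=0$ if $j>n$ lies in the block served by $n$. If $n\ge4$, then $V_n(q_n)\in\{1,1-\lambda/2\}$.

Indeed, the coordinates of $q_j$ along $\chi_n$ and $e_n$ are nonnegative. Their sum is $2\rho_n$ in the second situation, and $0$ or $\lambda\rho_n$ in the third.

**(Q2)** We have $\langle a_n,q_{n+1}\rangle=\rho_n$, and $a_n$ is orthogonal to $p$ and to all other regular points. If $n+1$ is a seed, then $\langle a_n,q_{n+3}\rangle\ge(1-3\lambda)\rho_n$. At every other shifted point $q$ we have $|\langle a_n,q\rangle|\le3\lambda\rho_n$, and this value is zero outside the block served by $n$.

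This follows from the definitions and the bounds $\|a_m'\|^2\le\|a_m\|^2\le3$.

**(Q3)** There is a continuous linear functional $\alpha$, depending only on the label coordinates, with $(-1)^j\alpha(q_j)\in\{1,1+\lambda\}$ for all $j$.

Take $\alpha(\chi_n)=(-1)^{n+1}/\rho_n$ for first triggers, and twice this value for the other triggers. This is consistent with the sharing of labels. Consecutive triggers have opposite parity, so $(-1)^j\alpha(q_j)=1$ at regular points. A shift adds $\lambda$.

**(Q4)** For each $q\in Q$ there is an affine function equal to 1 at $q$ and to 0 on $Q\setminus\{q\}$. The gradients of these functions are uniformly bounded, and are orthogonal to $\zeta$ and to $e_i$ for every seed $i$.

For $p$, take $\langle\omega,\cdot\rangle$. For a shifted point $q_{n+3}$, take $-\langle e_{n+2},\cdot\rangle/(\lambda\rho_n)$. For a regular point $q_{n+1}$, take $\langle a_n,\cdot\rangle/\rho_n$ and correct its values at the at most $L$ shifted points of the block, using the functions just found. For $0$, take $1-\sum\langle\chi,\cdot\rangle/\rho_\chi$, summed over the labels of first triggers, and correct its value at $p$. This last function vanishes at every $q_j$, because a first trigger is never followed by a seed.

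**Step 3. The cuts.**

Fix
$$\Lambda=20\kappa M^4,\qquad n_0\ge\frac{2L+M^2E(1)}{\lambda},$$
and put $\tau_i=\eta/(n_0+D_i)$ for shallow $i$. The number $\eta\in(0,1)$ will be taken sufficiently small. All constants in $O(\cdot)$ below are independent of $\eta$ and of the step indices.

For a seed $i$ in the pair $(k,k')$, choose an affine function $\psi_i$ with
$$
\psi_i(q_j)=\begin{cases}
\Lambda\tau_i\bigl(1-2(-1)^i\alpha(q_j)\bigr)&\text{if }j\notin J_i,\\
\tau_i&\text{if }j=i,\text{ or if }i=k\text{ and }E(k)\le j<E(k'),\\
-\Lambda\tau_i&\text{if }j\in J_i\text{ is a trigger, }j\equiv i\text{ and }D_j<D_i-2L,\\
0&\text{for all other }j\in J_i.
\end{cases}\tag{8}
$$
The cases are disjoint, since in the third one $j<D_j<E(k)$. We also require
$$\psi_i(p)=-2\kappa\tau_i,\qquad\psi_1(0)=\tau_1,\qquad\psi_2(0)=0,\qquad\psi_i(0)=\tau_i/4\quad(i>2).$$

To obtain $\psi_i$, start from $\Lambda\tau_i(1-2(-1)^i\alpha)$ and use (Q4) to change its values at $0$, at $p$, and at the points $q_j$ with $j\in J_i$. There are at most $MD_i+2$ changes, each of size $O(\tau_i)$. Hence $\|\nabla\psi_i\|=O(\eta)$.

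Now define an affine function $\phi_n$ for every step $n$.

- For a seed $i$, put $\phi_i=(-1)^i\langle\zeta,\cdot\rangle+\sqrt\eta\,\langle e_i,\cdot\rangle+\psi_i$. For $i=2$, omit the middle term. Thus $\phi_i=\psi_i$ on $Q$.
- For a trigger $n$, let $i\equiv n$ and $i'\not\equiv n$ be the seeds of the pair to which it belongs, and put
$$\phi_n=-\phi_i-2\phi_{i'}+\tau_nV_n.\tag{9}$$
- For a deep step $n+2$, put $\phi_{n+2}=\langle a_n,\cdot-q_{n+3}\rangle$.

For every shallow $n$ we have
$$\nabla\phi_n=(-1)^n\zeta+O(\sqrt\eta).\tag{10}$$
The following statements hold for shallow $i$ and shallow $j\ge4$.

**(P1)** If $i<j$, and either $i$ is a trigger or $j<E(i)$, then $\phi_i(q_j)\le0$.

**(P2)** If $i\equiv j$ and $j\notin J_i$, then $\phi_i(q_j)\le-\Lambda\tau_i$. If moreover $i$ is a trigger, then $\phi_i(q_j)\le-4\Lambda\tau_i$.

**(P3)** If $i\equiv j$, then $\phi_i(q_j)\le\tau_i$, except possibly when both steps are triggers and $D_j<D_i-2L$. In that case $\phi_i(q_j)\le(\Lambda+1)\tau_i$.

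**(P4)** We have $(1-\lambda/2)\tau_j\le\phi_j(q_j)\le\tau_j$ and $\phi_i(p)\le-2\kappa\tau_i$.

For the functions attached to seeds, these statements are read off from the prescribed values and (Q3). Let $i$ be a trigger serving $I_b$, whose owner is $(k,k')$.

If $j\notin J_i$, then
$$\phi_i(q_j)\le-\Lambda\tau_i\bigl(3+2(-1)^i\alpha(q_j)\bigr)+\tau_i.$$
This is negative, and it is at most $-4\Lambda\tau_i$ when $j\equiv i$.

If $j\in I_b$ or $j=i$, both seed functions vanish at $q_j$. So $\phi_i(q_j)=\tau_iV_i(q_j)$, and (Q1) applies. If $E(k)\le j<E(k')$, the two seed values are $\tau_i$ and $0$, so $\phi_i(q_j)\le0$. This proves (P1), (P2) and the first part of (P4).

For $j\in J_i$, a seed value is negative only in the third case of (8). When $j\equiv i$, the seed concerned has coefficient $-1$ in (9). This gives (P3). Finally, (7) gives $\phi_i(p)=(1-3\kappa)\tau_i\le-2\kappa\tau_i$.

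**Step 4. The orbit determined by these cuts.**

Let $x_n$ be the point of least norm in
$$\{x:\phi_k(x)\le0\text{ for }\sigma(n)\le k<n\}.$$
This set contains $p$, by (P4) and (Q2). In particular $x_1=0$. We claim that
$$x_j=q_j\quad(j\ge4\text{ shallow}),\qquad\|x_{j+1}-q_j\|\le\sqrt\eta\quad(j\ge4\text{ a seed}).\tag{11}$$

Let $j\in I_b$ be shallow. By (P1) and (Q2), $q_j$ satisfies every stored inequality. The seeds of the owner of $I_b$ are stored at time $j$, and so are all subsequent cuts up to $j-1$. By (9), the stored inequalities therefore imply
$$V_n(x)\le0\quad\text{for every trigger }n<j\text{ serving }I_b.\tag{12}$$
By (Q1), all of these hold with equality at $q_j$.

If $q_j$ is regular, it is the sum of the corresponding vectors $v_n$. By Lemma 2.3(i), it is the point of least norm satisfying (12). If $q_j=q_{n+3}$ is shifted, then
$$q_j=q_{n+1}+\tfrac\lambda2v_n+\lambda\rho_n(-a_n),$$
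and the same lemma applies to (12) together with the stored inequality $\phi_{n+2}\le0$. In both cases $x_j=q_j$.

Now let $j$ be a seed. Then $q_j$ is regular, and $x_{j+1}$ still satisfies (12). No cut before $j$ involves $e_j$, so $q_j-\tau_j\eta^{-1/2}e_j$ is feasible at time $j+1$. Since $e_j\perp q_j$, inequality (2) yields
$$\|x_{j+1}-q_j\|^2\le\|x_{j+1}\|^2-\|q_j\|^2\le\tau_j^2/\eta\le\eta.$$
This proves (11).

It remains to describe $x_2$ and $x_3$. Note that $\tau_1=\tau_2=\tau_3$ is the largest of the numbers $\tau_i$. We have
$$x_2=-\tau_1\frac{\nabla\phi_1}{\|\nabla\phi_1\|^2}=\tau_1\bigl(\zeta+O(\sqrt\eta)\bigr),\qquad\phi_2(x_2)=\tau_1\bigl(1+O(\sqrt\eta)\bigr)>0.$$
The point $-\tau_1\eta^{-1/2}e_1$ is feasible at time 3, so $\|x_3\|\le\tau_1/\sqrt\eta\le\sqrt\eta$. Both constraints are active at $x_3$, since otherwise $x_3$ would equal $x_2$ or $0$, and neither is feasible. Consequently
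$$\langle\zeta,x_3\rangle=-\psi_2(x_3)=O(\sqrt\eta\,\tau_1),\qquad\phi_3(x_3)=\tau_1V_3(x_3)=\tau_1\bigl(1+O(\sqrt\eta)\bigr).$$

Let $i\le3$. Both $\phi_1$ and $\phi_2$ are nonnegative at $x_i$. So for every trigger $j$ belonging to the first pair, (9) gives
$$\phi_j(x_i)\le\tau_1\bigl(1+O(\sqrt\eta)\bigr).\tag{13}$$
If $j$ is a shallow step belonging to a later pair, then $\phi_j(0)=\tau_j/4$. The point $x_i$ lies in the span of $\nabla\phi_1$ and $\nabla\phi_2$, so it is orthogonal to $e_k$ for every seed $k>2$. Hence $\langle\nabla\phi_j,x_i\rangle=(-1)^j\langle\zeta,x_i\rangle+O(\eta\|x_i\|)$. For such $j\equiv i$ we obtain
$$\phi_j(x_i)=\tfrac14\tau_j+O(\sqrt\eta\,\tau_1)+\begin{cases}\tau_1,&i=2,\\0,&i=1,3.\end{cases}\tag{14}$$

**Step 5. The cuts come from two mappings.**

Put $t_n=2\phi_n(x_n)/\|\nabla\phi_n\|^2$ and $w_n=t_n\nabla\phi_n$. By (10), (P4) and Step 4, if $\eta$ is small then every shallow $n$ satisfies
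$$|\phi_n(x_n)-\tau_n|\le\lambda\tau_n,\qquad|t_n-2\tau_n|\le2\lambda\tau_n,\qquad\|w_n-2(-1)^n\tau_n\zeta\|\le2\lambda\tau_n.\tag{15}$$
For a deep step $n+2$ we have $\|a_n\|^2\in\{2,3\}$, and (11) gives
$$t_{n+2}=\lambda\rho_n\bigl(2-\|a_n\|^{-2}\bigr)+O(\sqrt\eta)\in[\lambda\rho_n,2\lambda\rho_n].$$

For $c\in\{1,2\}$, let $\Gamma_c$ consist of:

- the element $(p,0)$;
- the *small* elements $(x_n,w_n)$, for shallow $n\equiv c$;
- one *large* element for each trigger $n\equiv c$, namely $(x_{n+2},w_{n+2})$ if $n+1$ is a seed, and $(q_{n+1},\lambda\rho_na_n)$ otherwise.

The large element of $n$ has the form
$$(y,ta_n),\qquad\|y-q_{n+1}\|\le\sqrt\eta,\qquad\lambda\rho_n\le t\le2\lambda\rho_n.\tag{16}$$
We show that any two elements of $\Gamma_c$ are compatible.

*(a) A large element $(y,w)$ as in (16), and any other element $(y',w')$.* The point $y'$ is either $q_j$ with $j\equiv n$, or lies within $O(\sqrt\eta)$ of $0$, of $p$, or of a regular point other than $q_{n+1}$. By (Q2), $\langle a_n,y-y'\rangle\ge\rho_n/2$ for small $\eta$. Since $\|w\|^2\le6\lambda\rho_nt$, we get
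$$\langle w,y-y'\rangle\ge\frac{\|w\|^2}{12\lambda}\ge4\kappa\|w\|^2.$$
If $(y',w')$ is also large, adding the corresponding inequality for it gives compatibility. Otherwise $w'=O(\eta)$, and
$$\langle w-w',y-y'\rangle-\kappa\|w-w'\|^2\ge3\kappa\lambda^2\rho^2-O(\eta)>0.$$

*(b) A small element and $(p,0)$.* By (P4) and (15),
$$\langle w_n,x_n-p\rangle\ge t_n\bigl(\phi_n(x_n)+2\kappa\tau_n\bigr)\ge2\kappa t_n\phi_n(x_n)=\kappa\|w_n\|^2.$$

*(c) Two small elements, with indices $i\equiv j$.* Here
$$\langle w_i-w_j,x_i-x_j\rangle=t_i\phi_i(x_i)+t_j\phi_j(x_j)-X,\qquad X:=t_i\phi_i(x_j)+t_j\phi_j(x_i).\tag{17}$$
Write $u_+=\max\{u,0\}$. Each of the following two conditions implies compatibility:
$$X\le-20\kappa\max\{\tau_i,\tau_j\}^2;\tag{A}$$
$$\max\{\tau_i,\tau_j\}\le(1+\lambda)\min\{\tau_i,\tau_j\}\quad\text{and}\quad\frac{\phi_i(x_j)_+}{\tau_i}+\frac{\phi_j(x_i)_+}{\tau_j}\le\frac32.\tag{B}$$
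For (A), use $\|w_i-w_j\|\le4.04\max\{\tau_i,\tau_j\}$. For (B), let $\tau=\min\{\tau_i,\tau_j\}$. By (15), the inner product in (17) is at least
$$\bigl(4(1-\lambda)^2-3(1+\lambda)^3\bigr)\tau^2\ge0.8\,\tau^2,$$
whereas $\kappa\|w_i-w_j\|^2\le\kappa(7\lambda\tau)^2\le0.01\,\tau^2$.

We check that (A) or (B) always holds. In Cases 1–3 we assume $i,j\ge4$, and name the indices so that the pair of $i$ is not later than the pair of $j$. Then $D_i\le D_j$ and $\tau_i\ge\tau_j$. By (P3), $\phi_i(x_j)\le\tau_i$.

*Case 1: $j\notin J_i$.* Apply (P2) and (P3). If $i$ is a seed, then $X\le(-1.9\Lambda+2.1)\tau_i^2$. If $i$ is a trigger, then $X\le(-7.6\Lambda+2.1(\Lambda+1))\tau_i^2$. Either way (A) holds.

*Case 2: $j\in J_i$ and $\phi_j(x_i)\le-\Lambda\tau_j$.* By (6), $\tau_i\le M^2\tau_j$. Thus $X\le(2.1-1.9\Lambda M^{-4})\tau_i^2$, and (A) holds.

*Case 3: $j\in J_i$ and $\phi_j(x_i)>-\Lambda\tau_j$.* By (P2), $i\in J_j$. We claim that $D_j\le D_i+2L$, and that one of $\phi_i(x_j)$ and $\phi_j(x_i)$ is nonpositive.

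If $i$ and $j$ belong to the same pair, then $D_i=D_j$. Both indices are less than $D_i$, so (P1) applies to the earlier one.

If they belong to different pairs, the seeds of the pair of $i$ precede $J_j$. So $i$ is a trigger, serving some block $I_b$, and $D_i=s_{b+1}$. There are two possibilities.

- If $j$ is a seed, the third case of (8) is excluded by our assumption on $\phi_j(x_i)$. Hence $D_i\ge D_j-2L$.
- If $j$ is a trigger, then $j\in J_i$ and (5) give $j+1\le s_{b+2}$. Hence $D_j\le s_{b+3}\le D_i+2L$.

Again (P1) applies to the earlier index: either it is a trigger, or it is the seed $j$, and then $i<D_i\le D_j\le E(j)$. This proves the claim.

By the choice of $n_0$, we now have $\tau_i\le(1+\lambda)\tau_j$. By (P3), both fractions in (B) are at most 1, and one of them is zero. So (B) holds.

*Case 4: $i\le3$ and $j>i$.* If $j\notin J_1$, then (P2) and (14) give $X\le(-1.9\Lambda+4.2)\tau_1^2$, so (A) holds.

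If $j\in J_1$, then (6) and the choice of $n_0$ give $\tau_1\le(1+\lambda)\tau_j$. We bound the sum in (B).

- If $j$ belongs to the first pair, cut $i$ is stored at time $j$. By (13), the sum is at most $1+O(\sqrt\eta)$.
- If $j$ belongs to a later pair and $i=1$, then (P3) and $\phi_j(0)=\tau_j/4$ bound the sum by $5/4$.
- If $j$ belongs to a later pair and $i\in\{2,3\}$, then $\phi_i(x_j)\le0$ by (P1). By (14), the sum is at most $5/4+\lambda+O(\sqrt\eta)$.

So (B) holds for small $\eta$.

All the smallness requirements on $\eta$ are uniform in the indices. Fix $\eta$ satisfying them and also $\sqrt\eta\le\lambda/3$. By Lemma 2.2, $\Gamma_c$ lies in the graph of a $\kappa$-inverse strongly monotone mapping $G_c$ on $\ell_2$. Put $T_c=I-G_c$.

Then $p\in F$, and $T_{[n]}x_n=x_n-w_n$ for every $n$. By Lemma 2.3(ii), $K_n=\{\phi_n\le0\}$. By induction, $\{x_n\}$ is exactly the sequence generated by (1).

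**Step 6. The residual.**

Let $j$ lie in a late block, and let $n$ be the last trigger before $j$. Let $(y,ta_n)$ be its large element, so that $t\ge\lambda$. By (11) and the definition of the shifted points,
$$\|x_j-y\|\le\lambda\|a_n\|+\sqrt\eta.$$
Since $G_{[n]}$ is $\frac12$-Lipschitz and $\|a_n\|\ge1$,
$$r(x_j)\ge\|G_{[n]}x_j\|\ge\tfrac12\lambda\|a_n\|-\tfrac12\sqrt\eta\ge\frac\lambda3=\frac1{150\kappa}.$$
Finally, $d\le\|p\|\le160\kappa\sqrt h$ by (7), and $d>0$ because $w_1\ne0$. The asserted bound follows. □

Condition (4) excludes very short windows. For the window of length one, failure is elementary.

**Example 3.2.** On $\mathbb R^2$, let $T_i$ replace the $i$th coordinate $t$ by $(t+4)/2$, for $i=1,2$. Then $I-T_i$ is 2-inverse strongly monotone and $F=\{(4,4)\}$. Start at $x_1=0$ and store only the newest cut. The cuts are alternately $\{z_1\ge1\}$ and $\{z_2\ge1\}$, so the subsequent iterates alternate between $(1,0)$ and $(0,1)$.

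## 4 Applications

We first characterize the rules under which a subsequence always finds the solution.

**Corollary 4.1.** *Let $N\ge2$. Let $\sigma$ be a deletion rule satisfying (4), with 17 replaced by 26 if $N$ is odd. The following statements are equivalent.*

(a) $h=\infty$.

(b) *For all nonexpansive $T_1,\dots,T_N$ on $\ell_2$ with $F\ne\emptyset$, and all $x_1$, a subsequence of (1) converges strongly to $P_Fx_1$.*

(c) *For all firmly nonexpansive $T_1,\dots,T_N$ on $\ell_2$ with $F\ne\emptyset$, and all $x_1$, either the sequence (1) or the sequence of its Cesàro means has a weak cluster point in $F$.*

*Proof.* Theorem 3.1(i) and Lemma 2.1 show that (a) implies (b). Clearly (b) implies (c).

Suppose that $h<\infty$. To contradict (c), it is enough to find firmly nonexpansive mappings with
$$\limsup_{n\to\infty}\|x_n-x_1\|<d.\tag{18}$$
Indeed, this inequality passes to the Cesàro means and to weak cluster points. For even $N$, repeat the two mappings of Theorem 3.1(ii) and apply (3).

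For odd $N$, use a list $T_1,T_2,\dots,T_1,T_2,I$. The cuts produced by $I$ are the whole space. Let $\nu_1<\nu_2<\cdots$ be the positive integers not divisible by $N$. Then $\{x_{\nu_j}\}$ is the orbit of $T_1,T_2$ under the rule
$$\sigma'(j)=\min\{i:\nu_i\ge\sigma(\nu_j)\}.$$
This rule has pause length at most $2h$. It satisfies (4), because any 26 consecutive positive integers include at least 17 of the $\nu_i$. Choose $T_1,T_2$ from Theorem 3.1(ii) for $\sigma'$. Then (18) holds along $\{\nu_j\}$.

If $N$ divides $n$, the midpoint of $x_{n-1}$ and $P_Fx_1$ lies in $C_{n-1}$. By firm nonexpansiveness it also lies in $K_{n-1}$. Hence
$$\|x_n-x_1\|\le\tfrac12\bigl(\|x_{n-1}-x_1\|+d\bigr),$$
and (18) holds for the whole sequence. □

In (b), the subsequence cannot be replaced by the whole sequence when $\sigma$ is unbounded. If every $T_i$ equals $-I$ and $x_1\ne0$, the iterates equal $0$ while a nontrivial cut is stored, and return to $x_1$ each time it is deleted.

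The next result shows that storing more cuts can make the guarantee worse.

**Corollary 4.2.** *Consider (1) for two firmly nonexpansive mappings on $\ell_2$ with a common fixed point.*

(i) *For every $m\ge17$, the sliding window $\sigma(n)=\max\{1,n-m\}$ admits an instance with $\liminf r(x_n)\ge10^{-5}d>0$. The rule $\sigma(n)=\max\{1,m\lfloor(n-1)/m\rfloor\}$ stores a subset of the same indices at every time, yet it always gives $\liminf r(x_n)\le6d/\sqrt m$.*

(ii) *The rule $\sigma(n)=\lceil n/100\rceil$ always keeps at least 99% of the cuts, but admits an instance with no weak cluster point in $F$. The rule $\sigma(n)=\max\{1,\lfloor\sqrt{n-1}\rfloor^2\}$ keeps $O(\sqrt n)$ cuts, and always has a subsequence converging strongly to $P_Fx_1$.*

*Proof.* The four pause lengths are $1$, $m$, $100$ and $\infty$. The first and third rules satisfy (4). Apply Theorem 3.1 with $\kappa=2$, together with Lemma 2.1. □

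We return to the shrinking Cesàro means method of [8]. It computes
$$
\begin{aligned}
u_n&=T^{f_{[n]}}_{r_n}\Bigl(x_n-\gamma A_{[n]}^*\bigl(I-T^{g_{[n]}}_{s_n}\bigr)A_{[n]}x_n\Bigr),\\
y_n&=\alpha_nu_n+(1-\alpha_n)\frac1N\sum_{i=1}^NS_i^nu_n,
\end{aligned}\tag{19}
$$
and forms the cut $\{z:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\}$. Here $f_i,g_i$ are monotone bifunctions with resolvents $T_r^{f_i},T_s^{g_i}$, the $A_i$ are bounded linear operators, and the $S_i$ are total asymptotically nonexpansive. The tolerance $\theta_n$ vanishes when the error sequences of the $S_i$ are zero.

**Corollary 4.3.** *Let $\sigma$ satisfy (4), with $h<\infty$. There is a problem satisfying the hypotheses of [8, Theorem 3.1], with $N=2$, both constraint sets equal to $\ell_2$, $r_n=1$ and $\theta_n=0$, that has the following property. If $x_1=0$ is projected at each step onto the cuts of (19) stored by $\sigma$, then*
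$$\liminf_{n\to\infty}\ \max_{i=1,2}\|x_n-T_1^{f_i}x_n\|\ge\frac{10^{-5}d}{\sqrt h}>0,$$
*where $d$ is the distance from $x_1$ to the solution set. No weak cluster point of $\{x_n\}$ is a solution. This holds for all admissible $\gamma$, $s_n$ and $\alpha_n$.*

*Proof.* Take $T_i=I-G_i$ from Theorem 3.1(ii) with $\kappa=2$. Since $G_i$ is $\frac12$-Lipschitz, $T_i$ is a bijection with Lipschitz inverse. The Lipschitz mapping $B_i=T_i^{-1}-I=G_iT_i^{-1}$ is monotone, because
$$\langle G_ix-G_iy,T_ix-T_iy\rangle\ge\|G_ix-G_iy\|^2.$$
Put $f_i(x,y)=\langle B_ix,y-x\rangle$. This bifunction is continuous, monotone, affine in $y$ and zero on the diagonal, so it satisfies conditions (A1)–(A4) of [8]. Its resolvent with parameter 1 is $(I+B_i)^{-1}=T_i$.

Take $g_i=0$ and $A_i=S_i=I$, with zero error sequences. The solution set is then $F$, and (19) reduces to $y_n=T_{[n]}x_n$. Theorem 3.1(ii) and (3) give the conclusions. □

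The same reduction, applied to Example 3.2, shows that scheme (7) of [8] cannot be taken literally as a one-cut method.
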